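\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Exponential-Family Dual of the Visitation Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The visitation measures of a resetting planning process form a dually flat manifold, and so do the exponential families used to model perception. We ask when these are the same manifold, and give the answer for every finite irreducible model in both possible orientations. If visitations are to be \emph{mean} parameters, as planning as inference suggests, the flow equations must reduce to a triangular system with integer coefficients. This rules out almost every discounted model, whatever the sample space and the scale of the metric. If visitations are to be \emph{natural} parameters, so that the two flat connections are exchanged, the outcome is the opposite. An exponential family then exists for every discounted model with a full-support restart law, at all scales above an explicit polynomial threshold, and we characterize all models that have one. In this family the reward is the observation, the stationary free energy is an exact log-likelihood, and soft planning is maximum-likelihood estimation.
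\end{abstract}

\section{Introduction}
Planning as inference reads the soft value of a control problem as a log-partition function. In this reading, rewards are natural parameters and state--action visitations are expected sufficient statistics~\cite{todorov,kappen,levine}. Milosevic et al.~\cite{source} recently developed the geometric side of the picture: the stationary visitations of a resetting process form a dually flat manifold under the conditional entropy. They observe that the exponential families of predictive coding~\cite{kataoka} are dually flat too, and leave open how the two kinds of manifold are related.

There is a more basic question. \emph{Is the visitation manifold isomorphic to any exponential family at all?} Dual flatness does not settle this, since it only requires a convex potential, while a log-partition function must come from a positive measure. The question has two versions, because an isomorphism can either preserve or exchange the mixture and exponential connections. We resolve both.

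\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Visitations are rarely mean parameters} (\S\ref{sec:direct}): an isomorphism preserving the connections exists exactly when the flow equations can be made triangular and integral. The family is then a cascade of multinomial draws. For every other model, no positive multiple of the soft value is a log-partition function.
\item \textbf{Visitations are natural parameters in every ergodic model} (\S\ref{sec:exist}): an isomorphism exchanging the connections exists at all scales above an explicit threshold. We construct the family by integrating by parts along natural policy gradients.
\item \textbf{The exact boundary of the duality} (\S\ref{sec:boundary}): in general such a family exists if and only if the states that a policy can avoid are organized as a forest. Near models that violate this condition the threshold can diverge, and our bound has the right order in the smallest restart probability.
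\end{itemize}

\paragraph{Related work.}
The conditional-entropy geometry of occupancy measures is studied in~\cite{neu,muller24,source}. Soft control is known to be exact inference on trajectories when the dynamics are deterministic or fully controllable~\cite{todorov,kappen}, and to differ from the trajectory posterior when they are noisy~\cite{ziebart,levine,lazaro}. Those statements concern the trajectory model. Theorem~\ref{thm:direct} ranges over all sample spaces, statistics, base measures and scales. Exponential families of Markov chains~\cite{nagaoka} are dually flat, but they are families of kernels. Here we ask for ordinary families of distributions.

That only log-Laplace transforms give exponential families underlies the Bregman correspondence of~\cite{banerjee}; see also~\cite{tojo} on exponential families as Hessian manifolds. The families of Theorem~\ref{thm:direct} are nested multinomial models of the kind studied in~\cite{davies}, and the new part is that there are no others. Our proof of this borrows from toric geometry, where similar potentials occur~\cite{acgl}. In particular, the passage from unit principal minors to triangular form is taken from the theory of Bott towers~\cite{masuda,choi}.

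The closest antecedent of \S\ref{sec:dual} is Letac's duality of natural exponential families~\cite{letac}, recently studied for simple quadratic families in~\cite{quadratic}. Letac builds a dual of the multinomial family from Landau laws and shows that the multivariate negative binomial has none. His construction covers planning problems in which actions have no effect on the states, and it gives infinitely divisible laws. Our families need not be infinitely divisible, and they typically exist although there is no primal family to dualize. Two further ingredients have precedents: integration by parts in conjugate priors~\cite{diaconis} and determinantal formulas for occupancies~\cite{muller22}.

\section{The visitation manifold and its realizations}\label{sec:setup}
We follow the notation of~\cite{source}. The sets $\cS$ and $\cA$ are finite, $|\cA|\ge2$, and the planner moves according to
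\[
P_\rho(s'|s,a)=(1-\rho(s,a))P(s'|s,a)+\rho(s,a)\mu(s'),
\]
with transition model $P$, reset probability $\rho$ and restart law $\mu$. We assume throughout that the chain is irreducible under strictly positive policies. A policy is \emph{unichain} if its chain has one recurrent class. The letters $d,e$ denote deterministic policies. Write $\nu_S(s)=\sum_a\nu(s,a)$ and
\[
(K\nu)(s)=\nu_S(s)-\sum_{s',a}P_\rho(s|s',a)\nu(s',a).
\]

\paragraph{Flows and clocks.}
A \emph{clock} is a function $c\ge0$ on $\cS\times\cA$ with $\langle c,z\rangle>0$ for every nonzero $z\ge0$ in $\ker K$. Put
\[
\cH=\{\nu:K\nu=0,\ \langle c,\nu\rangle=1\},\qquad
\cV=\cH\cap\{\nu\ge0\},\qquad \cV_+=\cH\cap\{\nu>0\}.
\]
Then $\cV$ is a compact polytope. The clock $c=\mathbf 1$ gives the visitation manifold of~\cite{source}. If every policy resets almost surely, $c=\rho$ gives its Charnes--Cooper transform, the occupancies of a single life. Our theorems hold for any clock.

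Fix a state $s_0$, and let $B$ be the matrix $K$ with row $s_0$ replaced by $c$. The rows of $K$ sum to zero, so $\cH=\{B\nu=\delta_{s_0}\}$, with tangent space $T=\ker B$. The space $\im B^\top=\im K^\top+\R c$ consists of the potential shapings and the multiples of the clock.

\paragraph{Advantages.}
For a policy $\pi$ define
\[
(\Pi_\pi r)(s)=\sum_a\pi(a|s)r(s,a),\qquad M_\pi=\Pi_\pi B^\top,\qquad w(\pi)=\det M_\pi .
\]
A unichain policy has $w(\pi)>0$ and a unique visitation $\nu^\pi\in\cV$. Its advantage operator is $A_\pi=I-B^\top M_\pi^{-1}\Pi_\pi$, the projection onto $\ker\Pi_\pi$ along $\im B^\top$. It satisfies the performance-difference identity
\begin{equation}\label{eq:pd}
\langle A_\pi[r],\nu\rangle=\langle r,\nu-\nu^\pi\rangle\qquad(\nu\in\cH).
\end{equation}

\paragraph{Dual potentials.}
With $\pi_\nu(a|s)=\nu(s,a)/\nu_S(s)$, the conditional negentropy and the soft value are
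\[
\varphi(\nu)=\sum_{s,a}\nu(s,a)\log\nu(s,a)-\sum_s\nu_S(s)\log\nu_S(s),\qquad
\psi(r)=\max_{\nu\in\cV}\{\langle r,\nu\rangle-\varphi(\nu)\}.
\]
The canonical divergence is $D_\varphi(\nu\|\nu')=\langle\log\pi_\nu-\log\pi_{\nu'},\nu\rangle$, and $g=\nabla^2\varphi|_T$ is the Kakade metric. The exponential coordinate of $\nu$ is the class of $\log\pi_\nu$ modulo $\im B^\top$. Appendix~\ref{app:prelim} proves the facts about these objects that we use.

\paragraph{Two orientations.}
Consider a minimal exponential family with an open parameter set, on any sample space. Let $\nu\mapsto q_\nu$ be a diffeomorphism from a nonempty open subset of $\cV_+$ onto an open subset of the family. We call it a \emph{direct} or a \emph{dual realization at scale $t>0$} if, respectively,
\begin{equation}\label{eq:def}
tD_\varphi(\nu\|\nu')=\KL(q_\nu\|q_{\nu'})
\qquad\text{or}\qquad
tD_\varphi(\nu\|\nu')=\KL(q_{\nu'}\|q_\nu).
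\end{equation}
A dually flat structure and its canonical divergence determine each other locally~\cite{amari}. So in both cases $tg$ becomes the Fisher metric, and the connections are preserved in the first case and exchanged in the second. The scale acts as a sample size: independent products add scales.

Call $f$ a \emph{Laplace function} on a relatively open convex set if $f(u)=\int e^{\langle x,u\rangle}m(dx)$ there for some measure $m\ge0$. The following reduction is standard in substance.

\begin{proposition}\label{prop:laplace}
A direct realization at scale $t$ exists if and only if $e^{t\psi}$ is a Laplace function on $\R^{\cS\times\cA}$. A dual one exists if and only if $e^{t\varphi}$ is a Laplace function on $\cV_+$. In either case it can be taken to be defined on all of $\cV_+$.
\end{proposition}

\section{Visitations as mean parameters}\label{sec:direct}
The direct orientation is the one that planning as inference suggests. Its existence turns out to be an arithmetic property of the model.

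\begin{theorem}[Direct realizations]\label{thm:direct}
A direct realization at scale $t$ exists if and only if the states can be ordered so that
\begin{equation}\label{eq:cascade}
\nu_S(s)=b(s)+\sum_{s'\prec s}\sum_a k(s;s',a)\,\nu(s',a)\qquad(s\in\cS,\ \nu\in\cV),
\end{equation}
where all $k(s;s',a)$ and all $tb(s)$ are integers. In that case every policy is unichain, $w(\pi)$ does not depend on $\pi$, and the sufficient statistic has the law
\begin{equation}\label{eq:multinomial}
q_\nu(X)=\prod_s\Big(X_S(s)!\prod_a\frac{\pi_\nu(a|s)^{X(s,a)}}{X(s,a)!}\Big),
\qquad X\in t\cV\cap\mathbb Z^{\cS\times\cA}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:direct}. No discreteness is assumed. It is forced by the soft Bellman equation, whose solution near a deterministic policy is a power series in the weights of the unused actions. Comparing these series at different deterministic policies gives \eqref{eq:cascade}.

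\paragraph{Exact and inexact inference.}
A deterministic finite-horizon problem with one start state satisfies \eqref{eq:cascade} with $c=\rho$ and $t=1$, and \eqref{eq:multinomial} is then the usual trajectory posterior. On the other hand, the evidence of any fixed generative model with a likelihood $e^{\langle r,X\rangle}$ is a Laplace function of $r$. Outside the class \eqref{eq:cascade}, its logarithm cannot agree with a positive multiple of $\psi$ on any open set of rewards. In particular, the identification of the discounted soft value with the path-space log-evidence in~\cite[App.~A.2]{source} can hold only within this class.

\section{Visitations as natural parameters}\label{sec:dual}
Exchanging the connections replaces $e^{t\psi}$ by $e^{t\varphi}$. With $\alpha=t\nu$,
\begin{equation}\label{eq:ratio}
e^{t\varphi(\nu)}=\prod_{s,a}\alpha(s,a)^{\alpha(s,a)}\Big/\prod_s\alpha_S(s)^{\alpha_S(s)} .
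\end{equation}
The numerator is the Laplace transform of independent Landau variables~\cite{letac}. Dividing by the denominator is a deconvolution, which has no reason to preserve positivity. The flow constraint is what allows it to do so.

\subsection{Existence of the dual family}\label{sec:exist}
Call the model \emph{ergodic} if $\nu_{\min}:=\min_{\nu\in\cV}\min_s\nu_S(s)$ is positive, that is, if every policy is irreducible. Let $\mathbf 1_s$ be the reward that indicates state $s$, and put
\[
\Lambda=\max_{d,s}\|A_d[\mathbf 1_s]\|_\infty .
\]
This measures how much one change of action can alter the expected number of visits to a state.

\begin{theorem}[Dual realizations]\label{thm:dual}
Every ergodic model has a dual realization at every scale $t>0$ with
\[
\boxed{\,t\ \ge\ 5\,|\cS|^2|\cA|\,\Lambda/\nu_{\min}\,}.
\]
\end{theorem}

The construction has three steps (Appendix~\ref{app:dual}). First, \eqref{eq:ratio} factors into Laplace functions, a Dirichlet integral over policies, and a polynomial in the $\alpha_S(s)$. Second, \eqref{eq:pd} turns multiplication by $\alpha_S(s)$ into a differential operator acting on the integrand. Third, when a stochastic policy is written as a random deterministic one, that operator becomes multiplication by a random variable, which is nonnegative above the threshold.

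\begin{corollary}[Discounted planning]\label{cor:disc}
Let $\rho\equiv1-\gamma$ with $0<\gamma<1$, let $c=\mathbf 1$ and $|\cS|\ge2$, and suppose $\mu_{\min}=\min_s\mu(s)>0$. For Lebesgue-almost every $P$ there is no direct realization at any scale. For every $P$ there is a dual realization at every scale
\[
t\ge\frac{5\gamma\,|\cS|^2|\cA|}{(1-\gamma)^2\mu_{\min}} .
\]
\end{corollary}

\subsection{Avoidable states and the size of the threshold}\label{sec:boundary}
Call $s$ \emph{avoidable} if $\nu_S(s)=0$ for some $\nu\in\cV$. Such states are the only obstruction.

\begin{theorem}[Characterization]\label{thm:char}
The following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item There is a dual realization at some scale.
\item There is a dual realization at every sufficiently large scale.
\item Each avoidable state $s$ has a parent $j(s)\in\cS\times\cA$ and a constant $k_s>0$ such that
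\begin{equation}\label{eq:forest}
\nu_S(s)=k_s\,\nu(j(s))\ \text{ on }\cV,
\qquad\text{and}\qquad
\sum_{s:\,j(s)=j}k_s\le1\ \text{ for every pair }j.
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:forest} is vacuous for ergodic models. It holds for decision trees with arbitrary chance moves, where $k_s$ is a transition probability.

\paragraph{All four cases occur.}
Let $\rho\equiv1-\gamma$ and $c=\mathbf 1$. Restart at a root $o$, where each action $a$ leads to its own absorbing state $s_a$. Then
\[
\nu_S(o)=1-\gamma,\qquad \nu_S(s_a)=\tfrac{\gamma}{1-\gamma}\,\nu(o,a).
\]
A direct realization exists exactly when the horizon $1/(1-\gamma)$ is an integer (for necessity see \eqref{eq:lattice}). A dual one exists exactly when $\gamma\le\frac12$. The discounts $\frac12,\frac23,\frac13,\frac35$ therefore give both, only the direct, only the dual, and neither.

The threshold in Theorem~\ref{thm:dual} cannot be dropped, and the factor $1/\mu_{\min}$ in Corollary~\ref{cor:disc} is sharp.

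\begin{proposition}[Lower bound on the scale]\label{prop:lower}
Let $\cS=\cA=\{0,1\}$, let action $a$ lead to state $a$, and take $\rho\equiv1-\gamma\in(0,1)$, $c=\mathbf 1$ and $\mu=(1-\varepsilon,\varepsilon)$. There is $C_\gamma>0$ such that, for all sufficiently small $\varepsilon>0$, no dual realization has scale $t\le C_\gamma/\varepsilon$.
\end{proposition}

\subsection{Application to perception--action duality}\label{sec:appl}
\paragraph{The free energy as a likelihood.}
Suppose there is a dual realization at scale $t$. By Proposition~\ref{prop:laplace} there is a measure $m$ on reward functions such that
\[
q_\nu(dx)=\exp\big(t\langle x,\nu\rangle-t\varphi(\nu)\big)\,m(dx)
\]
is a probability law for every $\nu\in\cV_+$. Modulo $\im B^\top$, it has mean $\log\pi_\nu$ and covariance $g_\nu/t$. A plan thus corresponds to a distribution over rewards, and the plan is soft-optimal for the mean reward. Now take the stationary free energy $\mathcal F(\nu)=\langle r,\nu\rangle-\beta D_\varphi(\nu\|\nu^{\mathrm{ref}})$ of~\cite{source}. At the point $x=\log\pi_{\mathrm{ref}}+r/\beta$,
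\[
\log\frac{dq_\nu}{dm}(x)=\frac t\beta\,\mathcal F(\nu).
\]
So the free energy is the log-likelihood of a normalized model whose observation is the reward. The soft-optimal visitation is the maximum-likelihood estimate.

\paragraph{A kernel on plans.}
Let $\mathrm{JS}_\varphi(\nu,\nu')=\frac12\varphi(\nu)+\frac12\varphi(\nu')-\varphi(\frac{\nu+\nu'}2)$. In a dual realization, $e^{-t\,\mathrm{JS}_\varphi(\nu,\nu')}=\int\sqrt{dq_\nu\,dq_{\nu'}}$ is a positive definite kernel. Conversely, a continuous function $f$ on an open box is a Laplace function whenever $f(\frac{u+u'}2)$ is positive definite~\cite{devinatz}. Hence this kernel is positive definite exactly at the dual scales. For Shannon entropy every $t>0$ works~\cite{fuglede}, but for conditional entropy Proposition~\ref{prop:lower} shows that small $t$ can fail.

\paragraph{The form of a sensorimotor correspondence.}
Proposals for a duality between sensory and motor cortex~\cite{doya} start from Kalman's duality~\cite{kalman}. For a quadratic potential the two flat connections coincide, so the linear-Gaussian case cannot distinguish the orientations in \eqref{eq:def}. Finite stochastic planning does. By Corollary~\ref{cor:disc}, for a generic discounted planner an isomorphism with an exponential-family perceptual manifold must send visitations to natural parameters and rewards to expectations, and such an isomorphism exists. The family depends on the transition model, and we do not claim that it is the one used in any particular model of cortex.

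\section{Conclusion}
We have determined when a visitation manifold is an exponential family. With visitations as mean parameters, it is one only for integer cascades. With visitations as natural parameters, it is one for all ergodic models, and in general exactly when the avoidable states form a forest in the sense of \eqref{eq:forest}. We have not determined how the smallest dual scale grows with $|\cS|$ and $|\cA|$. Unbounded occupancy sets and continuous spaces are also outside our results.

\appendix
\section{Details on the Two Potentials}\label{app:prelim}
\subsection{Advantages and the soft value}
\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\pi$ is unichain, then $w(\pi)>0$ and \eqref{eq:pd} holds.
\item The form $g$ is positive definite on $T$, and $\psi$ is real analytic. Every $r$ has a unique decomposition $r=\log\pi+B^\top\lambda$ with $\pi$ a positive policy. For it, $\psi(r)=\lambda(s_0)$ and $\nabla\psi(r)=\nu^\pi$.
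\item If some policy is not unichain, then $\varphi$ vanishes on a nondegenerate segment of $\cV$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $P_\rho^\pi$ be the transition matrix on states. Then $M_\pi$ is $I-P^\pi_\rho$ with column $s_0$ replaced by $\Pi_\pi c$. By the Markov chain tree theorem, the adjugate of $I-P_\rho^\pi$ is $\mathbf 1\tau^\top$, where $\tau$ is a positive multiple of the stationary law. So $w(\pi)=\langle\tau,\Pi_\pi c\rangle>0$. For \eqref{eq:pd}, note that $r-A_\pi[r]\in\im B^\top$ is constant on $\cH$ and that $\langle A_\pi[r],\nu^\pi\rangle=0$.

(b) By Cauchy--Schwarz, $g_\nu(u,u)=\sum u^2/\nu-\sum u_S^2/\nu_S\ge0$, with equality only if $u=\Pi_{\pi_\nu}^\top u_S$. For $u\in T$ this gives $M_{\pi_\nu}^\top u_S=Bu=0$, so $u=0$.

A point $\nu\in\cV\setminus\cV_+$ has a pair with $\nu_S(s)>0=\nu(s,a)$. Otherwise the support of $\nu_S$ would be closed under all actions, and irreducibility would give $\nu>0$. Hence $\varphi$ has slope $-\infty$ from $\nu$ towards any point of $\cV_+$; states with $\nu_S(s)=0$ contribute a finite slope by homogeneity. The maximizer defining $\psi(r)$ is therefore interior and unique, and it is characterized by $r-\log\pi_\nu\in\im B^\top$. The value is $\langle B^\top\lambda,\nu\rangle=\lambda(s_0)$, and $B^\top$ is injective by (a). The analytic implicit function theorem and the envelope formula give the rest.

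(c) A deterministic policy supported within the given policy also has two recurrent classes. These give two distinct points of $\cV$. Every mixture of them uses one action per state, so $\varphi$ is zero there.
\end{proof}

For deterministic $d$, let $E_d=\{(s,a):a\ne d(s)\}$. The columns of $B$ outside $E_d$ form $M_d^\top$. So if $d$ is unichain,
\begin{equation}\label{eq:coords}
\nu\mapsto\nu|_{E_d}\ \text{ is an affine bijection }\cH\to\R^{E_d}\text{ that sends }\nu^d\text{ to }0 .
\end{equation}

\subsection{Reduction to Laplace functions}
We use three classical facts~\cite{widder,brown}.
\begin{enumerate}[label=(L\arabic*),itemsep=1pt]
\item Exponentials of affine functions are Laplace functions. The class is closed under products, affine substitutions, and finite pointwise limits on an open convex set (the continuity theorem).
\item A signed measure is determined by its Laplace transform on an open set where the transform converges absolutely.
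\item If $f$ is real analytic on an open convex set and is a Laplace function on a nonempty open subset, then the same representation holds on the whole set. This follows by restricting to lines, since a finite abscissa of convergence of a positive measure is a singularity of its transform.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
Let $\vartheta(\nu)$ and $\eta(\nu)$ be the natural and mean parameters of $q_\nu$, and let $\kappa$ be the log-partition function. Then
\[
\KL(q_\nu\|q_{\nu'})=\kappa^*(\eta(\nu))+\kappa(\vartheta(\nu'))-\langle\vartheta(\nu'),\eta(\nu)\rangle,
\qquad D_\varphi(\nu\|\nu')=\varphi(\nu)-\langle\log\pi_{\nu'},\nu\rangle .
\]
The derivative of $D_\varphi(\nu\|\nu')$ in $\nu'$ is affine in $\nu$. The differentials of $\vartheta$ and $\eta$ are invertible. So differentiating \eqref{eq:def} in $\nu'$ shows that $\eta$ is affine in $\nu$ in the direct case, and that $\vartheta$ is affine in $\nu$ in the dual case. Now fix $\nu'$.

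In the dual case, $t\varphi(\nu)-\kappa(\vartheta(\nu))$ is affine, so $e^{t\varphi}$ is locally a Laplace function. In the direct case, an affine change of the statistic gives $X\in t\cH$ with $\E_{q_\nu}X=t\nu$. Take $q_{\nu'}$ as the base measure. Then $\kappa^*(t\nu)=tD_\varphi(\nu\|\nu')$ near $\nu'$, and Legendre transformation gives
\[
\log\E_{q_{\nu'}}e^{\langle r,X\rangle}=t\psi(r+\log\pi_{\nu'})\qquad\text{for $r$ near }0 .
\]
In both cases (L3) extends the representation to the whole domain.

Conversely, suppose $e^{t\psi(r)}=\int e^{\langle r,X\rangle}m(dX)$. The identity $\psi(r+B^\top\lambda)=\psi(r)+\lambda(s_0)$ and (L2) show that $m$ is carried by $t\cH$. The measure $q_\nu=e^{\langle\log\pi_\nu,X\rangle}m$ is a probability with mean $t\nu$, which gives the direct identity in \eqref{eq:def}. If instead $e^{t\varphi}$ is a Laplace function, the laws $q_\nu$ of \S\ref{sec:appl} have log-partition function $t\varphi$, which gives the dual identity. Both families are minimal in dimension $\dim T$, because $g$ is positive definite.
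\end{proof}

\section{Details on Direct Realizations}\label{app:direct}
\begin{proof}[Proof of Theorem~\ref{thm:direct}]
\emph{Sufficiency.} The $|\cS|$ equations \eqref{eq:cascade} are triangular, hence independent, so they define $\cH$. Given a positive policy $\pi$, go through the states in order. At $s$, draw $X(s,\cdot)$ from the multinomial law with probabilities $\pi(\cdot|s)$ and
\[
n_s=tb(s)+\sum_{s'\prec s}\sum_ak(s;s',a)X(s',a)
\]
trials. We must check that the integer $n_s$ is nonnegative. Choose a policy that equals $X(s',\cdot)/n_{s'}$ at each $s'\prec s$ with $n_{s'}>0$, and let $\bar\nu\in\cV$ be a stationary visitation of it. Induction along \eqref{eq:cascade} gives $t\bar\nu(s',\cdot)=X(s',\cdot)$ for all $s'\prec s$. So $n_s=t\bar\nu_S(s)\ge0$.

The resulting law is \eqref{eq:multinomial}. Thus $\sum_Xm(X)e^{\langle\log\pi,X\rangle}=1$, where $m(X)$ is the product of the multinomial coefficients. For $r=\log\pi+B^\top\lambda$ we obtain $\sum_Xm(X)e^{\langle r,X\rangle}=e^{t\lambda(s_0)}=e^{t\psi(r)}$.

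\medskip
For necessity, let $e^{t\psi(r)}=\int e^{\langle r,X\rangle}m(dX)$, with $m$ carried by $t\cH$.

\emph{The statistic is an integer flow.} Let $d$ be unichain. For $z\in\mathbb C^{E_d}$, extended by $z_{s,d(s)}=1$, consider the soft Bellman equations
\[
\sum_az_{s,a}\,e^{-(B^\top\lambda)(s,a)}=1\qquad(s\in\cS).
\]
At $z=0$ they are solved by $\lambda=0$, with invertible Jacobian $-M_d$. So they have a holomorphic solution $\lambda(z)$ on a polydisc around $0$. Put $\Psi(z)=\lambda(z)(s_0)$. For positive $z$, Lemma~\ref{lem:basic}(b) gives $\Psi(z)=\psi(\log z)$. Hence
\[
\int\prod_{j\in E_d}z_j^{X(j)}\,m(dX)=e^{t\Psi(z)}=\sum_{n\in\mathbb N^{E_d}}m_nz^n,\qquad m_0=1,
\]
where $\mathbb N$ includes $0$. By (L2), the image of $m$ under $X\mapsto X|_{E_d}$ is $\sum m_n\delta_n$. In particular $t\nu^d$ is an atom of $m$, by \eqref{eq:coords}.

Every pair $(s,a)$ lies in $E_d$ for some unichain $d$: take $d(s)\neq a$, and at all other states follow shortest paths to $s$. So $m$ is carried by the finite set $t\cV\cap\mathbb Z^{\cS\times\cA}$.

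\emph{All policies are unichain.} By convex duality,
\[
t\varphi(\nu)=\min\Big\{\sum_Xq(X)\log\frac{q(X)}{m(X)}:\ q\text{ a probability on the atoms},\ \E_qX=t\nu\Big\}
\qquad(\nu\in\cV).
\]
The minimand is strictly convex in $q$, so $\varphi$ is strictly convex on the closed polytope. Now apply Lemma~\ref{lem:basic}(c).

\emph{The atoms generate the full lattice.} Fix $d$, and suppose that $\{n:m_n>0\}$ generates a proper subgroup of $\mathbb Z^{E_d}$. Then some $\zeta\ne\mathbf 1$ in the unit torus has $\zeta^n=1$ on that subgroup, so $e^{t\Psi}$ is invariant under $z\mapsto\zeta z$. The functions $z_j\partial_j\Psi$, $j\in E_d$, are then invariant too. So is the point $\nu(z)$ of the complexified $\cH$ that has them as its coordinates \eqref{eq:coords}. By Lemma~\ref{lem:basic}(b) and analytic continuation,
\[
\nu(z)(s,a)=\nu(z)_S(s)\cdot z_{s,a}e^{-(B^\top\lambda(z))(s,a)},
\]
and $\nu(z)_S(s)$ is not identically zero. Hence the last factor is invariant. For $(s,a)\in E_d$ it equals $z_{s,a}+O(|z|^2)$, so $\zeta_{s,a}=1$, a contradiction.

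The vectors $X-t\nu^d$, with $X$ an atom, are integer vectors in $T$, and we have shown that their restrictions generate $\mathbb Z^{E_d}$. Therefore
\begin{equation}\label{eq:lattice}
u\in T,\quad u|_{E_d}\in\mathbb Z^{E_d}\quad\Longrightarrow\quad u\in\mathbb Z^{\cS\times\cA}.
\end{equation}

\emph{The determinant is constant.} Let $C=(M_d^\top)^{-1}B$. Its kernel is $T$, and its column at $(s,d(s))$ is $\delta_s$. If $u\in T$ has $u|_{E_d}=\delta_j$, then $u(s,d(s))=-C(s;j)$. So $C$ is an integer matrix by \eqref{eq:lattice}. The matrix $C_\pi=C\Pi_\pi^\top$ has determinant $w(\pi)/w(d)$. Thus $w(e)/w(d)$ is a positive integer for all deterministic $d,e$, and by symmetry it equals $1$. Since $w$ is linear in each $\pi(\cdot|s)$, it is constant on all policies.

\emph{Triangular form.} The principal minor of $C_\pi$ on $I\subseteq\cS$ equals $\det C_{\pi'}$, where $\pi'$ is $\pi$ on $I$ and $d$ elsewhere. So all principal minors equal $1$. Those of size one give $C(s;s,a)=1$.

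Choose $\pi$ generically, so that $C_\pi(s,s')\ne0$ whenever some $C(s;s',a)\ne0$. Consider the directed graph of the nonzero off-diagonal entries of $C_\pi$. A shortest cycle in it would have no chords. The principal minor on its vertices would then be $1$ plus or minus a nonzero product, which is impossible. So the graph is acyclic. In a topological order, the equations $C\nu=\nu^d_S$ of $\cH$ read
\[
\nu_S(s)=\nu_S^d(s)-\sum_{s'\prec s}\sum_aC(s;s',a)\,\nu(s',a).
\]
This is \eqref{eq:cascade}, since the atom $t\nu^d$ is integral. By (L2), $m$ is the measure constructed in the first part of the proof.
\end{proof}

\section{Details on Dual Realizations}\label{app:dual}
\subsection{A positivity criterion}
We state the criterion for blocks of arbitrary sizes, so that it serves for Theorems~\ref{thm:dual} and~\ref{thm:char}. Let $(J_s)_{s\in R}$ be disjoint finite sets with union $J$. Let $\xi_j$, $j\in J$, be linear forms that are positive on $\cV_+$, and put $\xi_s=\sum_{j\in J_s}\xi_j$. Let $\Delta$ be the product of the closed probability simplices on the blocks. A vector $f\in\R^J$ is \emph{$p$-centered}, for $p\in\Delta$, if $\sum_{j\in J_s}p_jf_j=0$ for every $s$.

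\begin{lemma}\label{lem:criterion}
Suppose that for each $s\in R$ there are smooth maps $f^s:\Delta\to\R^J$ and $b_s:\Delta\to\R$ such that $f^s(p)$ is $p$-centered and
\begin{equation}\label{eq:stein}
\langle f^s(p),\xi(\nu)\rangle=\xi_s(\nu)-b_s(p)\qquad(\nu\in\cH,\ p\in\Delta).
\end{equation}
Define the vector field $v_s(p)=(p_jf^s_j(p))_{j\in J}$ on $\Delta$ and the operator $\cL_sh=tb_sh-\dv(hv_s)$. If, for some ordering of the factors,
\[
h_t:=\Big(\prod_{s\in R}\prod_{i=0}^{|J_s|-1}(\cL_s+i)\Big)1\ \ge0\quad\text{on }\Delta,
\]
then $\exp\big(t\sum_j\xi_j\log\xi_j-t\sum_s\xi_s\log\xi_s\big)$ is a Laplace function on $\cV_+$.
\end{lemma}
\begin{proof}
\emph{Factorization.} Put $\alpha_j=t\xi_j$ and $\alpha_s=t\xi_s$. The function in question is
\[
G(\alpha)\prod_jG_1(\alpha_j)\prod_sG_2(\alpha_s),
\]
where
\[
G(\alpha)=\frac{\prod_j\Gamma(\alpha_j+1)}{\prod_s\Gamma(\alpha_s)},\qquad
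G_1(x)=\frac{x^xe^{-x}}{\Gamma(x+1)},\qquad
G_2(x)=\frac{\Gamma(x)e^x}{x^x}.
\]
For $x>0$, Euler's integral and Binet's formula give
\[
G_2(x)=\int_0^\infty e^{-x(y-1-\log y)}\frac{dy}y,\qquad
-(\log G_1)'(x)=\int_0^\infty e^{-xy}\Big(\frac1y-\frac1{e^y-1}\Big)dy .
\]
The first formula shows that $G_2$ is a Laplace function. In the second the integrand is positive, so $-(\log G_1)'$ is completely monotone, and hence so is $G_1$. By Bernstein's theorem~\cite{widder}, $G_1$ is a Laplace function. By (L1) it remains to treat $G$.

Write $I[h]=\int_\Delta p^\alpha h(p)\,dp$, with $p^\alpha=\prod_jp_j^{\alpha_j}$. Dirichlet's integral gives
\[
G(\alpha)=\prod_{s\in R}\prod_{i=0}^{|J_s|-1}(\alpha_s+i)\cdot I[1].
\]

\emph{Integration by parts.} For smooth $h$, \eqref{eq:stein} gives
\[
\dv(p^\alpha hv_s)=p^\alpha\big((\alpha_s-tb_s)h+\dv(hv_s)\big)
\]
in the interior of $\Delta$. This divergence is bounded. Since all $\alpha_j>0$, the field $p^\alpha hv_s$ is continuous and vanishes on $\partial\Delta$. So the divergence integrates to zero, which says that $\alpha_sI[h]=I[\cL_sh]$. The operators $\cL_s$ do not depend on $\nu$. Absorbing the factors one at a time, we get
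\[
G=I[h_t]=\int_\Delta e^{t\langle\log p,\,\xi(\nu)\rangle}h_t(p)\,dp,
\]
which is a Laplace function of $\nu$.
\end{proof}

\subsection{Ergodic models}
\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Apply Lemma~\ref{lem:criterion} with $R=\cS$, $J_s=\{s\}\times\cA$ and $\xi=\nu$, so that $\Delta$ is the set of policies. Take $f^s(\pi)=A_\pi[\mathbf 1_s]$ and $b_s(\pi)=\nu_S^\pi(s)$. These are smooth because $w>0$ on $\Delta$, and \eqref{eq:stein} is \eqref{eq:pd}. The field $v_s$ is the natural policy gradient of $\nu_S(s)$. By continuity it suffices to prove $h_t\ge0$ at positive policies.

\emph{The divergence of a natural gradient.} Write $f=A_\pi[\mathbf 1_s]$, and perturb the policy by $\dot\pi=\pi y$ with $\Pi_\pi y=0$. Then $\dot f\in\im B^\top$, and differentiating $\Pi_\pi f=0$ gives $\Pi_\pi(fy+\dot f)=0$. Hence $fy+\dot f=A_\pi[fy]$, that is, $\dot v_s=\pi A_\pi[fy]$. So $\dv v_s$ is the trace of $A_\pi\diag(f)$ on $\ker\Pi_\pi$. This subspace contains the range of the operator, so we may take the full trace:
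\begin{equation}\label{eq:div}
\dv v_s=\sum_jf_j-\tr\big(M_\pi^{-1}\Pi_\pi\diag(f)B^\top\big)=\sum_jf_j-v_s(\log w).
\end{equation}
The last step is Jacobi's formula, since $\Pi_\pi\diag(f)B^\top$ is the derivative of $M_\pi$ along $v_s$.

\emph{A random deterministic policy.} Put $\pi^d=\prod_{s'}\pi(d(s')|s')$ and $\chi_d(\pi)=\pi^dw(d)/w(\pi)$. By Cramer's rule, both $w(\pi)$ and $w(\pi)M_\pi^{-1}\Pi_\pi r$ are linear in each $\pi(\cdot|s')$. Therefore $\chi$ is a probability on deterministic policies, and $A_\pi=\sum_d\chi_dA_d$. By \eqref{eq:pd}, also $\nu^\pi=\sum_d\chi_d\nu^d$.

Let $e,e',d_1,d_2,\dots$ be independent with law $\chi(\pi)$, and define
\[
F_s(d,e)=\sum_{s'}A_e[\mathbf 1_s](s',d(s')),\qquad |F_s|\le|\cS|\Lambda .
\]
For fixed $d$ we have $v_s(\log\pi^d)=\E F_s(d,e)$. Since $w=\sum_d\pi^dw(d)$, it follows that
\begin{equation}\label{eq:score}
v_s(\log w)=\E F_s(e',e),\qquad v_s(\log\chi_d)=\E\big[F_s(d,e)-F_s(e',e)\big].
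\end{equation}

\emph{Positivity.} Suppose $h(\pi)=\E\,\Phi(d_1,\dots,d_k)$, where $\Phi\ge0$ does not depend on $\pi$. We have $\cL_sh=tb_sh-h\dv v_s-v_s(h)$. So \eqref{eq:div} and \eqref{eq:score} give $(\cL_s+i)h=\E[\Phi W]$, with
\[
W=t\nu^e_S(s)+i-\sum_jA_e[\mathbf 1_s](j)+(k+1)F_s(e',e)-\sum_{l=1}^kF_s(d_l,e).
\]
This is a function of $k+2$ deterministic policies, and it does not depend on $\pi$ either. With $N=|\cS||\cA|$,
\[
W\ge t\nu_{\min}-\big(N+(2k+1)|\cS|\big)\Lambda .
\]
To obtain $h_t$ we start from $\Phi=1$, $k=0$, and apply $N$ operators. Before each application $k\le2N-2$, so $N+(2k+1)|\cS|\le5N|\cS|$. The hypothesis on $t$ makes every $W$ nonnegative. Hence $h_t\ge0$, and Proposition~\ref{prop:laplace} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Column $s_0$ of $M_\pi$ is $\mathbf 1$, and the columns of $I-\gamma P^\pi$ sum to $(1-\gamma)\mathbf 1$. Column operations thus give $w(\pi)=\det(I-\gamma P^\pi)/(1-\gamma)$. Let $d,e$ be two different constant policies. A direct realization requires $w(d)=w(e)$, a polynomial equation in $P$. It fails when $d$ keeps every state fixed and $e$ sends every state to $s_0$, so its solutions form a null set.

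For the second claim, $\nu_{\min}\ge(1-\gamma)\mu_{\min}$. Also
\[
A_d[\mathbf 1_s](s',a)=\gamma\,\big\langle P(\cdot|s',a)-P(\cdot|s',d(s')),\,V\big\rangle,
\]
where $V$ is the discounted value of $\mathbf 1_s$ under $d$. Since $0\le V\le1/(1-\gamma)$, we get $\Lambda\le\gamma/(1-\gamma)$.
\end{proof}

\subsection{Avoidable states}
\begin{lemma}\label{lem:cone}
Let $\ell_1,\dots,\ell_n$ be pairwise nonproportional linear forms, positive on a nonempty open convex cone $U$, and let $\varphi_0=\sum_i\Omega_i\,\ell_i\log\ell_i$. If $e^{\varphi_0}$ is a Laplace function on a nonempty open subset of $U$, then every $\Omega_i\ge0$.
\end{lemma}
\begin{proof}
By (L3), $e^{\varphi_0}$ is a Laplace function on $U$. So is $e^{\delta\varphi_0}$ for every $\delta>0$, because $\varphi_0(\delta u)-\delta\varphi_0(u)$ is linear. Fix $y\in U$. The derivative $\partial_y^2$ multiplies a representing measure by $\langle x,y\rangle^2\ge0$. By (L1), the limit
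\[
\lim_{\delta\downarrow0}\delta^{-1}\partial_y^2e^{\delta\varphi_0(u)}
=\sum_i\Omega_i\frac{\ell_i(y)^2}{\ell_i(u)}
=\sum_i\Omega_i\,\ell_i(y)^2\int_0^\infty e^{-x\ell_i(u)}dx
\]
is a Laplace function. The right side represents it by nonatomic measures on distinct rays. By (L2), each of them has a nonnegative coefficient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Clearly (ii) implies (i).

\emph{(i) implies that all policies are unichain.} Let $e^{t\varphi(\nu)}=\int e^{t\langle x,\nu\rangle}m(dx)$ on $\cV_+$. The identity extends to each $\nu\in\cV$. To see this, approach $\nu$ along a segment from some $\nu'\in\cV_+$, and use monotone convergence where $\langle x,\nu-\nu'\rangle\ge0$ and dominated convergence elsewhere. Suppose $\varphi$ vanished on a segment with direction $u\ne0$. Equality in Cauchy--Schwarz at its midpoint would make $\langle x,u\rangle$ constant $m$-almost everywhere. Then $g(u,u)=0$, which is false. Now apply Lemma~\ref{lem:basic}(c).

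It follows that no two coordinates $\nu(s,a)$ and $\nu(s',a')$ are proportional on $\cH$. If $s=s'$, their ratio is a ratio of freely chosen action probabilities. If $s\ne s'$, both pairs lie in some $E_d$, and \eqref{eq:coords} applies.

\emph{(i) implies (iii).} Write $\varphi=\sum_\ell\sigma_\ell\,\ell\log\ell$. Here $\ell$ runs over the pair forms $\nu(j)$, with $\sigma_\ell=1$, and the state forms $\nu_S(s')$, with $\sigma_\ell=-1$. Let $s$ be avoidable, and choose $\nu^0\in\cV$ with $\nu_S^0(s)=0$. Let $Z$ be the list of those forms that vanish at $\nu^0$, and put
\[
U=\{u\in T:\ell(u)>0\text{ for all }\ell\in Z\},\qquad
\varphi_0=\sum_{\ell\in Z}\sigma_\ell\,\ell\log\ell .
\]
The cone $U$ contains $\cV_+-\nu^0$. Every $t_n=nt$, $n\ge1$, is a dual scale. Using homogeneity for the forms in $Z$ and Taylor expansion for the others, we get, on bounded subsets of $U$,
\begin{equation}\label{eq:blowup}
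t_n\varphi(\nu^0+u/t_n)=\varphi_0(u)+(\text{an affine function of }u)+o(1).
\end{equation}
By (L1), $e^{\varphi_0}$ is a Laplace function on an open ball in $U$.

Group the forms in $Z$ into classes by proportionality on $T$. Since they vanish at $\nu^0$, this is the same as proportionality on $\cH$. Up to a linear function, each class contributes one term $\Omega\,\ell\log\ell$ to $\varphi_0$, and Lemma~\ref{lem:cone} gives $\Omega\ge0$. So the class of $\nu_S(s)$ contains a pair form $\nu(j)$, and by the previous step it contains only one. The state forms in this class are exactly those with $\nu_S(s')=k_{s'}\nu(j)$ on $\cV$. With $\nu(j)$ as representative, $\Omega=1-\sum k_{s'}$. This proves \eqref{eq:forest}.

\emph{(iii) implies (ii): contracting the forest.} Let $R$ be the set of unavoidable states. For avoidable $s$, declare all pairs $(s,a)$ to be children of $j(s)$. On $\cV_+$ we have $\nu(s,a)<\nu_S(s)\le\nu(j(s))$, so there are no cycles. The pairs thus form a forest with roots $R\times\cA$. In particular $R\ne\emptyset$. Every recurrent class of every policy contains $R$, so all policies are unichain.

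Put $\omega_j=1-\sum_{j(s)=j}k_s\ge0$ and $\xi_j(\nu)=\omega_j\nu(j)$. Then $\nu(j)$ equals $\xi_j(\nu)$ plus the sum of $\nu$ over the children of $j$. Hence
\begin{equation}\label{eq:subtree}
\nu(j)=\sum_{j'\text{ in the subtree of }j}\xi_{j'}(\nu).
\end{equation}
By linearity this holds on $\ker K$, the span of $\cH$. For $s\in R$, let $J_s$ consist of the pairs with $\omega_j>0$ in the trees rooted at $\{s\}\times\cA$. Then $\xi_s=\nu_S(s)$. Substituting \eqref{eq:forest} into $\varphi$ gives
\[
\varphi=\sum_{j\in J}\xi_j\log\xi_j-\sum_{s\in R}\xi_s\log\xi_s+(\text{a linear function}).
\]
It therefore suffices to solve \eqref{eq:stein} with every $b_s>0$ on $\Delta$. Indeed, $h_t$ is then a polynomial in $t$ with continuous coefficients and leading coefficient $\prod_sb_s^{|J_s|}>0$. By compactness, $h_t>0$ for all large $t$, and Lemma~\ref{lem:criterion} applies.

\emph{Solving \eqref{eq:stein}.} Fix $p\in\Delta$. Consider the forms $z\mapsto\langle f,\xi(z)\rangle$ on $\ker K$, with $f$ $p$-centered. Their common kernel is
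\[
Z_p=\{z\in\ker K:\ \xi_j(z)=p_j\,z_S(s')\text{ for all }s'\in R,\ j\in J_{s'}\}.
\]
Let $\hat p_j$ be the sum of $p$ over the subtree of $j$. Let $\bar\pi(\cdot|s')$ be proportional to $\hat p_{(s',\cdot)}$, and arbitrary where this vector is zero. By \eqref{eq:subtree}, each $z\in Z_p$ satisfies $z(s',a)=z_S(s')\bar\pi(a|s')$ at every state. Since $Kz=0$ and $\bar\pi$ is unichain, $Z_p\subseteq\R\nu^{\bar\pi}$.

This has two consequences. First, $Z_p\cap\ker\langle c,\cdot\rangle=\{0\}$, so the linear map
\[
(f,b)\longmapsto\langle f,\xi(\cdot)\rangle+b\,\langle c,\cdot\rangle\qquad(f\ p\text{-centered},\ b\in\R)
\]
is onto $(\ker K)^*$. Second, for $s\in R$ the form $z_S(s)-\nu^{\bar\pi}_S(s)\langle c,z\rangle$ vanishes on $Z_p$. So $z\mapsto z_S(s)$ has a preimage with $b=\nu_S^{\bar\pi}(s)>0$.

The $p$-centered vectors form a smooth vector bundle over $\Delta$. By surjectivity, this preimage extends smoothly to a neighborhood of $p$, still with $b>0$. At each point the solutions with $b>0$ form a convex set, so a partition of unity gives a global smooth solution. Restricting it to $\cH$ gives \eqref{eq:stein}.
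\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
If the claim fails, there are $\varepsilon_n\to0$ and dual scales $t_n$ with $t_n\varepsilon_n\to0$. Replace $t_n$ by its smallest integer multiple that is at least $\varepsilon_n^{-1/2}$. Then $t_n\to\infty$, and still $t_n\varepsilon_n\to0$. In the coordinates $u_s=t_n\nu(s,1)$, $s\in\{0,1\}$, the flow equation gives
\[
t_n\nu_S(1)=(1-\gamma)t_n\varepsilon_n+\gamma(u_0+u_1),\qquad t_n\nu(1,0)=t_n\nu_S(1)-u_1,
\]
while $\nu(0,0)$ and $\nu_S(0)$ tend to $1$. As in \eqref{eq:blowup}, $t_n\varphi$ converges, after affine functions are subtracted, to
\[
\varphi_0=u_0\log u_0+u_1\log u_1+\ell\log\ell-\ell'\log\ell',
\qquad \ell=\gamma u_0-(1-\gamma)u_1,\quad \ell'=\gamma(u_0+u_1),
\]
on the cone $\{u_1>0,\ \ell>0\}$. By (L1), $e^{\varphi_0}$ is a Laplace function on an open ball in this cone. The four forms are pairwise nonproportional and the last has a negative coefficient, which contradicts Lemma~\ref{lem:cone}.
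\end{proof}

\end{document}
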